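# Oracle inequalities for the Lasso in high-dimensional mixture of experts: the optimal dependence on the number of experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lasso for softmax-gated Gaussian mixture of experts (SGMoE) models with $K$ experts, $p$ predictors and $n$ observations. For bounded parameters, Nguyen, Nguyen, Chamroukhi and McLachlan obtained an $l_1$-oracle inequality in Kullback–Leibler loss at a regularization level of order $K(\ln n)^2\sqrt{\ln p/n}$, and left the optimal dependence on $K$ open. We show that the correct level *decreases* with $K$. Let $\rho$ be the ratio of the largest to the smallest admissible variance, and let $L=\ln(p\vee n)$. The same estimator satisfies an oracle inequality at level $K^{-1}\sqrt{L/n}$ if $\rho<2$, and at level $K^{-\rho/(2\rho-2)+o(1)}\sqrt{L/n}$ if $\rho\ge2$. The remainder is $Ln^{-1+o(1)}$ uniformly in $K$, the leading constant is arbitrarily close to one, and the model may be misspecified. A minimax lower bound shows that the exponent of $K$ is optimal for every $\rho$.

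## 1. Introduction

### 1.1 Mixture of experts

A mixture of experts (Jacobs et al., 1991) represents a conditional density as a mixture of regression models whose weights depend on the predictors. When $p\gg n$, it is commonly fitted by maximizing the likelihood with an $l_1$-penalty on all slopes. The flexibility of the model comes from taking many experts. We therefore ask how the regularization parameter $\lambda$, and the resulting risk, should depend on their number $K$.

### 1.2 Related literature

Massart and Meynet (2011) derived $l_1$-oracle inequalities, which need no condition on the design, by viewing the Lasso as selection among $l_1$-balls. Meynet (2013) and Devijver (2015) carried this approach to mixtures of regressions. The closest work to ours is Nguyen et al. (2020), which treats SGMoE models. In these three papers on mixtures, the required $\lambda$ grows at least linearly in $K$. Nguyen et al. note that $\sqrt K$ can suffice for particular data sets. They list the optimal dependence on $K$, the reduction of the leading constant to one, and minimax rates as open problems.

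Städler et al. (2010) proved sparsity oracle inequalities for mixtures of regressions under restricted eigenvalue and Fisher information conditions. For a fixed number of components, van de Geer (2013) reduced their tuning level to $\sqrt{\ln p/n}$ by multivariate contraction. More recently, Ghosh et al. (2026) gave oracle inequalities for least-squares mixtures of experts with a cost linear in the number of parameters, and Pham et al. (2026) studied $l_1$-penalized Gaussian mixtures with sparse means. We know of no earlier result that determines the dependence of $\lambda$ on $K$.

### 1.3 Main contributions

1. Theorem 1 gives an oracle inequality for the estimator of Nguyen et al. (2020) with a regularization level that *decays polynomially in $K$*. Its remainder is nearly of order $1/n$, *uniformly in $K$*.
2. Corollary 6 and Theorem 7 give upper and lower bounds on the *minimax risk over $l_1$-balls*. They show that the exponent of $K$ is optimal and changes at variance ratio $2$.
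3. Theorem 2 allows *arbitrarily unbalanced experts*. It identifies the powers of the mixing proportions by which the penalty may be weighted.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\langle y\rangle=1+\|y\|_2$. The Gaussian density is $\mathcal N(\cdot;v,\Sigma)$, and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The *model constants* are $q,A_\gamma,A_\beta,a_\Sigma,A_\Sigma$, introduced below. Positive constants $c,C$ depend only on them. A constant $D$ may also depend on $a_0$ in (3). Unnumbered constants may change from line to line, and none depends on $n$, $p$, $K$ or the design.

**Paper organization.** Section 2 sets up the problem. Section 3 presents the oracle inequality, Section 4 its optimality, and Section 5 concludes. The appendices contain the remaining proofs.

## 2. Problem setup

### 2.1 High-dimensional SGMoE models

Let $n\ge3$ and fix $x_1,\dots,x_n\in[0,1]^p$. The responses $Y_i\in\mathbb R^q$ are independent, with densities $s_0(\cdot|x_i)$. For $\psi=(\gamma_{k0},\gamma_k,\beta_{k0},\beta_k,\Sigma_k)_{k\in[K]}$, set
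$$
s_\psi(y|x)=\sum_{k=1}^K\frac{e^{\gamma_{k0}+\gamma_k^\top x}}{\sum_l e^{\gamma_{l0}+\gamma_l^\top x}}\,\mathcal N(y;\beta_{k0}+\beta_kx,\Sigma_k).
$$
As in Nguyen et al. (2020), $\widetilde\Psi$ consists of the $\psi$ such that, for all $k\in[K]$, $j\in[q]$ and $x\in[0,1]^p$,
$$
|\gamma_{k0}|+|\gamma_k^\top x|\le A_\gamma,\qquad |[\beta_{k0}]_j|+|[\beta_kx]_j|\le A_\beta,\qquad a_\Sigma I_q\preceq\Sigma_k^{-1}\preceq A_\Sigma I_q. \tag{1}
$$
The larger set $\overline\Psi$ is obtained by weakening the first condition to $|\gamma_k^\top x|\le A_\gamma$, so that the gate intercepts are free. We abbreviate $a=a_\Sigma$ and $A=A_\Sigma$, and put
$$
\pi_k=\frac{e^{\gamma_{k0}}}{\sum_le^{\gamma_{l0}}},\qquad m_k=\|\gamma_k\|_1+\|\operatorname{vec}\beta_k\|_1,\qquad \|\psi\|_1=\sum_km_k .
$$
Take $x$ in (1) to be the indicator of the positive, or of the negative, coefficients. This gives
$$
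m_k\le V:=2A_\gamma+2qA_\beta\quad\text{on }\overline\Psi. \tag{2}
$$
On $\widetilde\Psi$ we also have $e^{-2A_\gamma}\le K\pi_k\le e^{2A_\gamma}$.

**Collection of models.** Let $S=\{s_\psi:\psi\in\widetilde\Psi\}$ and $S_m=\{s_\psi:\psi\in\widetilde\Psi,\ \|\psi\|_1\le m\}$. We do not require $s_0\in S$. We assume only that, for some $a_0>0$,
$$
\frac1n\sum_{i=1}^n\mathbb E\exp(a_0\|Y_i\|_2^2)\le2. \tag{3}
$$
If $s_0\in S$, this holds with an $a_0$ that depends only on the model constants.

### 2.2 Minimum contrast estimation

**Average KL divergence.** The loss is $\mathrm{KL}_n(s,t)=\frac1n\sum_i\mathrm{KL}(s(\cdot|x_i),t(\cdot|x_i))$. We write $\mathcal K(\psi)=\mathrm{KL}_n(s_0,s_\psi)$.

**Lasso estimator.** We set $\widehat s_\lambda=s_{\widehat\psi}$, where $\widehat\psi$ is a measurable minimizer over $\widetilde\Psi$ of
$$
-\frac1n\sum_{i=1}^n\ln s_\psi(Y_i|x_i)+\lambda\|\psi\|_1 .
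$$

## 3. Main result

Let $L=\ln(p\vee n)$ and $\rho=A/a$. Put $\alpha=1$ if $\rho<2$ and $\alpha=\rho/(2\rho-2)$ otherwise, so that $1/2<\alpha\le1$. For $b>0$ and $u\in(0,1]$, define
$$
\omega_b(u)=\begin{cases}u,&\rho<2,\\ u^\alpha e^{b\sqrt{\ln(1/u)}},&\rho\ge2,\end{cases}
$$
with $\omega_b(0)=0$. For $N\in[1,\infty]$, define
$$
R_n(N)=D\,\frac{\ln n}{n}\Big[(\ln n)^{2q}+L\,e^{D\sqrt{\ln(N\wedge n)}}\Big].
$$
Thus $R_n(N)\le Ln^{-1+o(1)}$ uniformly in $N$.

**Theorem 1 ($l_1$-oracle inequality).** *There are $\kappa,b>0$, depending only on the model constants, with the following property. Assume (3), and let*
$$
\lambda\ge\kappa\,\omega_b(1/K)\sqrt{L/n}. \tag{4}
$$
*Then, for every $\epsilon\in(0,1]$,*
$$
\mathbb E\,\mathrm{KL}_n(s_0,\widehat s_\lambda)\le(1+\epsilon)\inf_{\psi\in\widetilde\Psi}\big[\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\psi\|_1\big]+\frac{R_n(K)}{\epsilon}. \tag{5}
$$

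### 3.1 Discussion and perspectives

**Leading constant.** Condition (4) does not involve $\epsilon$. If $\mathcal O$ denotes the infimum in (5), optimizing over $\epsilon$ gives an inequality with leading constant one:
$$
\sqrt{\mathbb E\,\mathrm{KL}_n(s_0,\widehat s_\lambda)}\le\sqrt{\mathcal O}+\sqrt{R_n(K)}.
$$

**The role of the variance ratio.** The transition has a simple interpretation. The score of an expert's slope is proportional to the posterior weight of that expert. If $\rho<2$, this weight has root mean square of order $1/K$. If $\rho>2$, one wide expert can dominate many narrow ones in the tails, and the rare observations there carry most of the information about it. The ratio $2$ appears for a related reason in the detection of sparse heteroscedastic mixtures (Cai et al., 2011).

**Weighted penalties.** For mixtures of regressions, Khalili and Chen (2007) and Städler et al. (2010) weight the penalty on component $k$ by $\pi_k^\vartheta$. The latter consider $\vartheta\in\{0,\frac12,1\}$, but their oracle inequality concerns $\vartheta=0$.

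Theorem 2 and (7) below show that $C\sqrt{L/n}\sum_k\pi_k^\vartheta m_k$ is a valid penalty on $\overline\Psi$ for every $\vartheta<\alpha$, with $C$ depending also on $\vartheta$. The same holds for $\vartheta=1$ when $\rho<2$. By Theorem 7, no other exponent works with a multiplier free of $K$. In particular, $\vartheta=\frac12$ always works, and $\vartheta=1$ works exactly when $\rho<2$.

**Limitations.** The results concern global minimizers. For $\rho\ge2$, the upper and lower bounds use different values of $b$. Our constants are not explicit, and we claim no improvement when $q$ or $A_\beta$ grows with $n$. In fact, exponential dependence of $\kappa$ on $A_\beta^2$ is unavoidable at the level (4); see the end of Appendix A.3.

### 3.2 Comparison with the state-of-the-art

For fixed model constants and $p\ge n$, the orders of magnitude are as follows.

| | Nguyen et al. (2020), Theorem 1 | Theorem 1 above |
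|---|---|---|
| Smallest $\lambda/\sqrt{\ln p/n}$ | $K(\ln n)^2$ | $K^{-1}$ if $\rho<2$, $K^{-\alpha+o(1)}$ otherwise |
| Remainder | $\lambda+K^{3/2}n^{-1/2}\ln n$ | $n^{-1+o(1)}\ln p$ for all $K$ |
| Leading constant $1+\epsilon$ | multiplies $\lambda$ by $1/\epsilon$ | leaves $\lambda$ unchanged |
| True density | in $S$ | any satisfying (3) |

The level (4) is also smaller, by the factor $K^{\alpha-o(1)}$, than the level $\sqrt{\ln p/n}$ of van de Geer (2013) and of the linear Lasso.

### 3.3 Proof of Theorem 1

**Proof sketch.** We split $\ln s_\psi(y|x)$ into $\ln s_\psi(y|0)$ and a term due to the slopes. The first part is close to a linear space of polylogarithmic dimension, whatever $K$ is. This reflects the small entropy of Gaussian mixtures (Ghosal and van der Vaart, 2001). For the second part, we apply contraction to the outer logarithm only, as Rakhlin et al. (2005) do for mixture densities, so that the mixing weights are retained. We then expand in monomials on small cubes of the response space. Summing over the cubes produces $\omega_b$. Localization uses the offset symmetrization of Liang et al. (2015).

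**A general penalized estimator.** For $G\subset[K]$, let $\pi(G)=\sum_{k\in G}\pi_k$. With $G_v=\{k:m_k>v\}$, define
$$
\mathcal C(\psi)=\int_0^\infty\omega_b(\pi(G_v))\,dv .
$$

**Theorem 2 (General penalties).** *There are $\kappa_0,b>0$, depending only on the model constants, with the following property. Assume (3). Let $\Psi\subset\overline\Psi$ be nonempty, let $N=\sup_{\psi\in\Psi}\max_k\pi_k^{-1}$, and let $\mathrm{pen}$ be a continuous function on $\Psi$ with*
$$
\mathrm{pen}(\psi)\ge\kappa_0\sqrt{L/n}\;\mathcal C(\psi). \tag{6}
$$
*Suppose that $\widehat\psi$ is measurable and minimizes $-\frac1n\sum_i\ln s_\psi(Y_i|x_i)+\mathrm{pen}(\psi)$ over $\Psi$ to within $1/n$. Then, for all $\epsilon\in(0,1]$,*
$$
\mathbb E\,\mathcal K(\widehat\psi)\le(1+\epsilon)\inf_{\psi\in\Psi}[\mathcal K(\psi)+\mathrm{pen}(\psi)]+R_n(N)/\epsilon .
$$

**Proof of Theorem 1.** The ratio $\omega_b(u)/u$ is nonincreasing and equals $1$ at $u=1$. Hence $\omega_b$ is subadditive and $\omega_b(u)\ge u$, so that
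$$
\sum_k\pi_km_k\le\mathcal C(\psi)\le\sum_k\omega_b(\pi_k)m_k. \tag{7}
$$
For $u\le u'$, we have $\omega_b(u)/\omega_b(u')\le\sup_{w\ge0}e^{-\alpha w^2+bw}\le C$. Therefore $\omega_b(u)\le C\omega_b(u')(1+u/u')$ for all $u,u'\in(0,1]$.

On $\widetilde\Psi$ we have $\pi(G)\le e^{2A_\gamma}|G|/K$. Take $u'=J/K$ with $J\in[K]$, and integrate over $0\le v<\max_km_k$. This gives
$$
\mathcal C(\psi)\le C_0\,\omega_b(J/K)\Big(\max_km_k+\frac{\|\psi\|_1}{J}\Big). \tag{8}
$$
Set $\kappa=2C_0\kappa_0$. By (8) with $J=1$, the penalty $\lambda\|\psi\|_1$ satisfies (6). Since $N\le e^{2A_\gamma}K$, Theorem 2 yields (5) after enlarging $D$. ∎

**Proof of Theorem 2.** Write $P_nf=\frac1n\sum_if(x_i,Y_i)$, $Pf=\mathbb EP_nf$ and $\nu_n=P_n-P$. Fix $\psi^*\in\Psi$ with $\mathcal K(\psi^*)<\infty$; if there is none, there is nothing to prove. Put $F_\psi=\ln(s_\psi/s_{\psi^*})$. The definition of $\widehat\psi$ gives
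$$
\mathcal K(\widehat\psi)\le\mathcal K(\psi^*)+\mathrm{pen}(\psi^*)+\nu_n(F_{\widehat\psi})-\mathrm{pen}(\widehat\psi)+1/n. \tag{9}
$$

Cut each unit cube $w+[0,1)^q$, $w\in\mathbb Z^q$, into $\lceil H\langle w\rangle\rceil^q$ congruent half-open cubes. The constant $H$ is fixed in Lemma 8. A cube $Q$ of this partition has centre $y_Q$ and side $\ell_Q$, and we put $r_Q=\langle y_Q\rangle$. Let $\mathcal Y_n$ be the union of the cubes with $r_Q\le D_1\sqrt{\ln n}$, where $D_1$ is fixed in Appendix A.2. Set $f_\psi=F_\psi\mathbb I_{\mathcal Y_n}$.

**Proposition 3 (Small values of $Y$).** *For $\delta\in(0,1]$,*
$$
\mathbb E\sup_{\psi\in\Psi}\{\nu_n(f_\psi)-\mathrm{pen}(\psi)-2\delta\mathcal K(\psi)\}\le\delta\mathcal K(\psi^*)+R_n(N)/\delta .
$$

**Proposition 4 (Large values of $Y$).** *We have* $\mathbb E\sup_{\psi\in\Psi}|\nu_n(F_\psi-f_\psi)|\le D/n$.

The function $\mathcal K$ is bounded on $\Psi$ (see Appendix A). Inserting the two propositions into (9) therefore gives
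$$
(1-2\delta)\,\mathbb E\mathcal K(\widehat\psi)\le(1+\delta)\mathcal K(\psi^*)+\mathrm{pen}(\psi^*)+R_n(N)/\delta+D/n .
$$
For $\delta=\epsilon/5$, we have $(1+\delta)/(1-2\delta)\le1+\epsilon$. Enlarge $D$ and take the infimum over $\psi^*$. ∎

Proposition 3 rests on the next lemma, in which $v_\psi(x,y)=\mathbb I_{\mathcal Y_n}(y)\ln[s_\psi(y|x)/s_\psi(y|0)]$.

**Lemma 5 (Control of deviation).** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians, independent of the data. For suitable $\kappa_0,b$ in (6) and all $\delta\in(0,1]$,*
$$
\mathbb E\sup_{\psi\in\Psi}\Big\{\frac3n\sum_i\xi_iv_\psi(x_i,Y_i)-\mathrm{pen}(\psi)-\delta\mathcal K(\psi)\Big\}\le\frac{DL}{\delta n}\,e^{D\sqrt{\ln(N\wedge n)}} .
$$

## 4. Optimality of the rates

For $0<m\le K$, let $\Omega_b(m)=(m\wedge1)\,\omega_b(\lceil m\rceil/K)$. When $\rho<2$, this lies between $m/K$ and $2m/K$.

**Corollary 6 (Risk over $l_1$-balls).** *Let $J=\lceil m\rceil$ and $\lambda=\kappa J^{-1}\omega_b(J/K)\sqrt{L/n}$. For every design,*
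$$
\sup_{s_0\in S_m}\mathbb E\,\mathrm{KL}_n(s_0,\widehat s_\lambda)\le C\,\Omega_b(m)\sqrt{L/n}+R_n(K).
$$
*For $\lambda=\kappa K^{-1}\sqrt{L/n}$, the risk over the whole of $S$ is at most $C\sqrt{L/n}+R_n(K)$.*

**Proof.** For $m\le1$, apply Theorem 1 with $\epsilon=1$. In general, (2) and (8) show that $\lambda(\|\psi\|_1+JV)$ satisfies (6), and this penalty has the same minimizers as the Lasso. For $s_0=s_{\psi_0}$, Theorem 2 bounds the risk by $2\lambda(\|\psi_0\|_1+JV)+R_n(K)$. For $m>1$, use $\|\psi_0\|_1\le J$. For the last claim, use $J=K$ and $\|\psi_0\|_1\le KV$. ∎

**Theorem 7 (Minimax lower bound).** *There are $c,b'>0$, depending only on the model constants, with the following property. If $n\le p\le e^{cn}$, there is a design in $\{0,1\}^p$ such that, for all $K$ and $0<m\le K$,*
$$
\inf_{\widehat s}\sup_{s_0\in S_m}\mathbb E\,\mathrm{KL}_n(s_0,\widehat s)\ge c\min\Big\{\Omega_{b'}(m)\sqrt{L/n},\ \Omega_{b'}(m)^2\Big\}.
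$$
*The infimum is over all estimators. The bound holds even if all gates are known to equal $1/K$.*

To compare the two bounds, suppose that $p\ge n$, $\ln p=n^{o(1)}$, and $\Omega_{b'}(m)\ge n^{-1/2+\eta}$ for a fixed $\eta>0$. Then $R_n(K)$ is negligible.

- If $\rho<2$, the minimax risk over $S_m$ for the least favourable design is of exact order $(m/K)\sqrt{\ln p/n}$. The Lasso attains it without knowing $m$.
- If $\rho\ge2$, the two bounds differ only in the constant $b$.

Now take $m=1$, which covers all $K\le n^{(1/2-\eta)/\alpha}$. Suppose that some estimator satisfies (5) for all $s_0\in S$, with any bounded leading constant and a remainder $n^{-1+o(1)}$. Its risk over $S_1$ is $O(\lambda)+n^{-1+o(1)}$. Theorem 7 then forces $\lambda\gtrsim\omega_{b'}(1/K)\sqrt{L/n}$. Thus (4) cannot be improved, by any estimator, except in the values of $\kappa$ and $b$.

## 5. Conclusions

For bounded SGMoE models, the optimal regularization level is $K^{-\alpha+o(1)}\sqrt{\ln p/n}$, and the $o(1)$ is absent when $\rho<2$. Adding experts does not increase the order of the worst-case risk. The exact value of $b$ for $\rho\ge2$ and the joint dependence on $K$ and $q$ remain open.

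## Appendix A. Proof of main results

**Additional notation.** For $\psi\in\overline\Psi$, put
$$
\phi_k(y)=\mathcal N(y;\beta_{k0},\Sigma_k),\qquad \bar s_\psi(y)=s_\psi(y|0)=\sum_k\pi_k\phi_k(y),\qquad\tau_k=\pi_k\phi_k/\bar s_\psi,
$$
$$
\zeta_k(x,y)=\gamma_k^\top x+(y-\beta_{k0})^\top\Sigma_k^{-1}\beta_kx-\tfrac12(\beta_kx)^\top\Sigma_k^{-1}\beta_kx .
$$
Expanding the Gaussian exponent gives
$$
s_\psi=\bar s_\psi\,\frac{1+U_\psi}{1+W_\psi},\qquad U_\psi=\sum_k\tau_k(e^{\zeta_k}-1),\qquad W_\psi=\sum_k\pi_k(e^{\gamma_k^\top x}-1). \tag{10}
$$
Both $(\tau_k)$ and $(\pi_k)$ are probability vectors. The parameter bounds thus give
$$
|\ln(1+U_\psi)|+|\ln(1+W_\psi)|\le C\langle y\rangle,\qquad e^{-C\langle y\rangle-A\|y\|_2^2/2}\le\phi_k(y),\ \bar s_\psi(y)\le e^{C\langle y\rangle-a\|y\|_2^2/2}. \tag{11}
$$
In particular, $|F_\psi|\le C\langle y\rangle^2$. Hence $\mathcal K(\psi)=\mathcal K(\psi^*)-PF_\psi$ is bounded and continuous, and all suprema over $\Psi$ may be taken over a countable dense subset.

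The partition satisfies $|\langle y\rangle-r_Q|\le\sqrt q$ on $Q$, and
$$
\ell_Qr_Q\le(1+\sqrt q)/H,\qquad\#\{Q:r_Q\le M\}\le CM^{2q}\quad(M\ge1). \tag{12}
$$
Let $P_0(Q)=\frac1n\sum_i\int_Qs_0(y|x_i)\,dy$, and define $P_\psi(Q)$ in the same way from $s_\psi$. By (3), $P_0(Q)\le De^{-r_Q^2/D}$. With (12), this gives, for each fixed $C$,
$$
\sum_{r_Q>M}e^{Cr_Q}\sqrt{P_0(Q)}\le De^{-M^2/D}\qquad(M\ge0). \tag{13}
$$

On $[0,1]^p\times Q$, use the coordinates $z=(x,(y-y_Q)/\ell_Q)\in[-1,1]^{p+q}$. For a power series $F=\sum_{\mathbf j}c_{\mathbf j}z^{\mathbf j}$, set
$$
\|F\|_Q=\sum_{\mathbf j}2^{|\mathbf j|}|c_{\mathbf j}|.
$$
This is a Banach algebra norm, and it dominates the supremum norm. Finally, let
$$
\Lambda_Q(\psi)=\sum_k(\tau_k(y_Q)+\pi_k)\,m_k\le2\max_km_k\le2V .
$$

**Lemma 8 (Local expansions).** *There is $H$, depending only on the model constants, such that the following hold for all $\psi\in\overline\Psi$ and all $Q$.*

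1. *On $Q$, we have $\bar s_\psi\le\frac32\bar s_\psi(y_Q)$, and $\ln\bar s_\psi$ is within $1/n$ of a polynomial in $y$ of degree at most $\lceil\log_2n\rceil$.*
2. *$\|U_\psi\|_Q+\|W_\psi\|_Q\le e^{Cr_Q}\Lambda_Q(\psi)$.*

**Lemma 9 (Summation over cubes).** *For each $C_2>0$, there are $b,C_3>0$, depending only on $C_2$ and the model constants, such that for all $\psi\in\overline\Psi$,*
$$
\sum_Qe^{C_2r_Q}\sqrt{P_\psi(Q)}\,\Lambda_Q(\psi)\le C_3\,\mathcal C(\psi).
$$

### A.1 Proof of Proposition 3

*Step 1: second moments.* We have $|f_\psi|\le B:=D\ln n$, where we take $B\ge1$. The function $\Phi(t)=e^t-1-t$ satisfies $\Phi(t)\ge\frac13\min(t^2,|t|)$. Since $\max(|t|,|t'|)\ge|t-t'|/2$, it follows that
$$
(t-t')^2\le12B\,[\Phi(t)+\Phi(t')]\qquad\text{whenever }|t-t'|\le B .
$$
Apply this on $\mathcal Y_n$ to $t=\ln(s_\psi/s_0)$ and $t'=\ln(s_{\psi^*}/s_0)$. As $P\Phi(\ln(s_\psi/s_0))\le\mathcal K(\psi)$, we obtain
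$$
Pf_\psi^2\le12B[\mathcal K(\psi)+\mathcal K(\psi^*)].
$$
Put $\eta=\delta/(12B)$ and $\Gamma(\psi)=\mathrm{pen}(\psi)+\delta\mathcal K(\psi)$. It suffices to prove that
$$
\mathcal E:=\mathbb E\sup_\psi\{\nu_n(f_\psi)-\eta Pf_\psi^2-\Gamma(\psi)\}\le R_n(N)/\delta .
$$

*Step 2: symmetrization.* With $\tilde f=f+\eta f^2/2$, we have the identity
$$
\nu_n(f)-\eta Pf^2=\nu_n(\tilde f)-\tfrac\eta2(P_n+P)f^2 .
$$
By Jensen's inequality, we may replace $P$ by the empirical measure $P_n'$ of an independent copy of the sample. The term $(P_n+P_n')f^2$ is unchanged when $Y_i$ and $Y_i'$ are exchanged. Introducing Rademacher signs $\sigma_i$ and splitting the supremum into two halves gives
$$
\mathcal E\le\mathbb E\sup_\psi\Big\{\frac2n\sum_i\sigma_i\tilde f_\psi(x_i,Y_i)-\eta P_nf_\psi^2-\Gamma(\psi)\Big\}.
$$
Condition on the data, and identify each function with the vector of its $n$ sample values. Jensen's inequality allows us to replace $\sigma_i$ by $\sqrt{\pi/2}\,\xi_i$. The map $t\mapsto t+\eta t^2/2$ is $\frac{13}{12}$-Lipschitz on $[-B,B]$, and $\frac{13}{12}\sqrt{2\pi}<3$. The Gaussian comparison (C1) of Appendix C gives
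$$
\mathcal E\le\mathbb E\sup_\psi\Big\{\frac3n\xi^\top f_\psi-\frac\eta n\|f_\psi\|_2^2-\Gamma(\psi)\Big\}.
$$

*Step 3: removing the intercept part.* Consider the functions of $y$ that vanish outside $\mathcal Y_n$ and are polynomials of degree at most $\lceil\log_2n\rceil$ on each cube of $\mathcal Y_n$. Their sample vectors form a subspace $\mathcal V\subset\mathbb R^n$. By (12), $\dim\mathcal V\le D(\ln n)^{2q}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\xi^\perp=\xi-\Pi\xi$. Then
$$
\frac3n(\Pi\xi)^\top f_\psi-\frac\eta n\|f_\psi\|_2^2\le\frac{9\|\Pi\xi\|_2^2}{4\eta n},
$$
and the right side has expectation at most $D(\ln n)^{2q+1}/(\delta n)$.

By Lemma 8(1), we can write
$$
f_\psi=v_\psi+w_\psi+e_\psi-\mathbb I_{\mathcal Y_n}\ln s_{\psi^*},\qquad w_\psi\in\mathcal V,\quad\|e_\psi\|_\infty\le1/n.
$$
Pair each term with $\frac3n\xi^\perp$. The term $w_\psi$ gives zero. The term $e_\psi$ gives at most $3\|\xi\|_2n^{-3/2}$, whose mean is at most $3/n$. The last term does not depend on $\psi$ and has mean zero.

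Finally, given the data, $\Pi\xi$ is centred and independent of $\xi^\perp$. Jensen's inequality yields
$$
\mathbb E\sup_\psi\Big\{\frac3n(\xi^\perp)^\top v_\psi-\Gamma(\psi)\Big\}\le\mathbb E\sup_\psi\Big\{\frac3n\xi^\top v_\psi-\Gamma(\psi)\Big\}.
$$
Lemma 5 bounds the right side, and the proposition follows. ∎

### A.2 Proof of Proposition 4

Since $|F_\psi|\le C\langle y\rangle^2$, the expectation is at most $C\sum_{r_Q>D_1\sqrt{\ln n}}r_Q^2P_0(Q)$. By (13), this is at most $D/n$ once $D_1$ is large enough. ∎

### A.3 Proof of Theorem 7

Let $\varphi_a$ and $\varphi_A$ be the centred univariate Gaussian densities with precisions $a$ and $A$. Put $\mu=A_\beta/2$. For $u\in(0,1]$, let
$$
g_\theta(y)=u\,\varphi_a(y-\theta)+(1-u)\,\varphi_A(y).
$$

**Lemma 10 (Two groups of experts).** *There is $b'>0$ such that, for each $u\in(0,1]$, one can find $0<w_0\le(1\wedge A_\beta)/2$ and $0<\iota_-\le\iota_+\le C$ with*
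$$
\iota_-(\theta-\theta')^2\le h^2(g_\theta,g_{\theta'})\le\mathrm{KL}(g_\theta,g_{\theta'})\le\iota_+(\theta-\theta')^2\qquad\text{for }\theta,\theta'\in[\mu,\mu+w_0],
$$
*and $w_0\iota_-/\sqrt{\iota_+}\ge c\,\omega_{b'}(u)$.*

We combine this lemma with the sparse packing argument used for linear regression by Raskutti et al. (2011).

*The submodel.* Let $J=\lceil m\rceil$, $u=J/K$ and $w=w_0(m\wedge1)$. Take $\beta\in[0,\infty)^p$ with $\|\beta\|_1\le w$, and set all gate parameters to zero. Give $J$ experts the mean $(\mu+\beta^\top x,0,\dots,0)$ and the precision matrix $aI_q$. Give the others mean zero and precision matrix $\operatorname{diag}(A,a,\dots,a)$.

This density lies in $S_m$, because $\mu+w\le A_\beta$ and $Jw\le m$. The first coordinate of the response has density $g_{\mu+\beta^\top x}$. The other coordinates are independent of it, and their law does not depend on $\beta$.

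*The hypotheses.* Here $L=\ln p$. Put
$$
\delta=\min\Big\{w,\sqrt{L/(40n\iota_+)}\Big\},\qquad d=\lfloor w/\delta\rfloor .
$$
Then $w/2\le d\delta\le w$ and $1\le d\le C\sqrt{n/L}$. The condition $\ln n\le L\le cn$ forces $n\ge1/c$. For $c$ small enough, we therefore have
$$
d\le\sqrt p\le p/4,\qquad L\ge40\ln2,\qquad 2d\le c_*n/L,
$$
where $c_*$ is the constant in (C3).

By (C2), there are sets $E_1,\dots,E_M\subset[p]$ of size $d$, with pairwise symmetric differences of size at least $d/2$, such that $\ln M\ge dL/10\ge4\ln2$. Let $\beta^{l}=\delta\,\mathbb I_{E_l}$.

Take the matrix $Z$ of (C3), which does not depend on $K$ or $m$, and set $x_{ij}=(1+Z_{ij})/2$. The entries of $\beta^l-\beta^{l'}$ sum to zero. Hence, for $l\ne l'$,
$$
\frac1n\sum_i\big(x_i^\top(\beta^l-\beta^{l'})\big)^2=\frac{\|Z(\beta^l-\beta^{l'})\|_2^2}{4n}\in\Big[\frac{d\delta^2}{16},\,d\delta^2\Big].
$$

*Testing.* The laws of the whole sample have pairwise divergences at most $n\iota_+d\delta^2\le\frac14\ln M$. By (C4), every test errs with probability at least $\frac12$ under some hypothesis.

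Let $h_n^2$ be the average of $h^2$ over the design. Then $h_n$ satisfies the triangle inequality, $h_n^2\le\mathrm{KL}_n$, and distinct hypotheses have $h_n^2\ge\iota_-d\delta^2/16$. Considering the test that selects the hypothesis nearest to $\widehat s$, we obtain
$$
\inf_{\widehat s}\sup_{s_0\in S_m}\mathbb E\,\mathrm{KL}_n(s_0,\widehat s)\ge\frac{\iota_-d\delta^2}{128}\ge\frac1{256}\min\Big\{\iota_-w^2,\ \frac{w\iota_-}{\sqrt{\iota_+}}\sqrt{\frac L{40n}}\Big\}. \tag{14}
$$
Now $w\iota_-/\sqrt{\iota_+}\ge c\,\Omega_{b'}(m)$ and $\iota_-w^2\ge(w\iota_-/\sqrt{\iota_+})^2$. This proves the theorem. ∎

**Remark (size of $\kappa$).** Take $q=a=A=m=1$, $A_\beta\ge1$ and $K=\lfloor e^{A_\beta^2/8}\rfloor$, so that $e^{-\mu^2/2}\le u=1/K$. Let $w_0=\frac12$. Convexity of KL allows $\iota_+=u/2$. On $[\mu+1,\mu+2]$, both $g_\theta$ and $\partial_\theta g_\theta$ are within absolute constant factors of $u$. So $\iota_-$ can be taken to be an absolute multiple of $u$. Comparing (14) with (5) as $p=n\to\infty$ shows that $\kappa$ is at least an absolute multiple of $\sqrt K$, and hence of $e^{A_\beta^2/16}$.

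## Appendix B. Proofs of technical lemmas

### B.1 Proof of Lemma 5

Again write $\Gamma=\mathrm{pen}+\delta\mathcal K$.

*Step 1: contraction.* By (10) and (11), for $y\in Q$,
$$
|v_\psi-v_{\psi'}|^2\le e^{2Cr_Q}\big(|U_\psi-U_{\psi'}|^2+|W_\psi-W_{\psi'}|^2\big).
$$
Let $\xi'$ be an independent copy of $\xi$. Conditionally on the data, (C1) lets us replace $\sum_i\xi_iv_\psi(x_i,Y_i)$ by
$$
\sum_Qe^{Cr_Q}\sum_{i:Y_i\in Q}\big[\xi_iU_\psi(x_i,Y_i)+\xi_i'W_\psi(x_i)\big].
$$
Let $z_i$ be the local coordinates of $(x_i,Y_i)$, and define
$$
T_Q=\sup_{\mathbf j}2^{-|\mathbf j|}\Big|\sum_{i:Y_i\in Q}\xi_iz_i^{\mathbf j}\Big| .
$$
Define $T_Q'$ in the same way from $\xi'$. Every power series $F$ satisfies $\sum_{i:Y_i\in Q}\xi_iF(z_i)\le\|F\|_QT_Q$. By Lemma 8(2), the expectation in Lemma 5 is at most
$$
\mathbb E\sup_\psi\Big\{\frac1n\sum_Qe^{C_1r_Q}\Lambda_Q(\psi)(T_Q+T_Q')-\Gamma(\psi)\Big\}, \tag{15}
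$$
where $C_1$ depends only on the model constants.

*Step 2: bounding $T_Q$.* Let $n_Q=\#\{i:Y_i\in Q\}$ and $t_0=\sqrt{\ln(2n(p+q))}\le C\sqrt L$. There are at most $(p+q)^j$ monomials of degree $j$, and $4^j\ge1+3j$. So, for $t\ge t_0$,
$$
\mathbb P(T_Q>t\sqrt{n_Q}\mid Y_1,\dots,Y_n)\le2\sum_{j\ge0}(p+q)^je^{-4^jt^2/2}\le4e^{-t^2/2}.
$$
Integrating over $t$ gives
$$
\mathbb E(T_Q-t_0\sqrt{n_Q})_+\le4n^{-1/2}\,\mathbb E\sqrt{n_Q}\le4\sqrt{P_0(Q)}.
$$

The count $n_Q$ has mean $\bar n_Q=nP_0(Q)$ and variance at most $\bar n_Q$. Cubes with $\bar n_Q=0$ can be ignored. For $w\ge1$,
$$
\mathbb E\big(\sqrt{n_Q}-w\sqrt{\bar n_Q}\big)_+\le\frac{\mathbb E|n_Q-\bar n_Q|}{w\sqrt{\bar n_Q}}\le\frac1w .
$$
Take $w=w_Q=e^{(C_1+1)r_Q}$. We obtain $T_Q\le t_0w_Q\sqrt{nP_0(Q)}+\Delta_Q$, where $\Delta_Q\ge0$ and
$$
\mathbb E\Delta_Q\le t_0/w_Q+4\sqrt{P_0(Q)}.
$$
The same holds for $T_Q'$. By (12) and (13), $\sum_Qe^{C_1r_Q}\mathbb E\Delta_Q\le D\sqrt L$. Put $C_2=2C_1+1$. Since $\Lambda_Q\le2V$, the quantity (15) is at most
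$$
\frac{D\sqrt L}n+\sup_\psi\Big\{\frac{2t_0}{\sqrt n}\sum_Qe^{C_2r_Q}\sqrt{P_0(Q)}\,\Lambda_Q(\psi)-\Gamma(\psi)\Big\}. \tag{16}
$$

*Step 3: passing from $P_0$ to $P_\psi$.* Fix $b$ and $C_3$ by applying Lemma 9 to this $C_2$. Let $N'=N\wedge n$. By (13), we can choose $M=D(1+\sqrt{\ln N'})$ so that
$$
\sum_{r_Q>M}e^{C_2r_Q}\sqrt{P_0(Q)}\le\frac1{2N'}.
$$
These cubes contribute at most $\max_km_k/N'$ to the sum in (16). Since $\pi_k\ge1/N$, (7) shows that this is at most $\mathcal C(\psi)+V/n$.

For the other cubes, write $\sqrt{P_0(Q)}\le\sqrt{P_\psi(Q)}+h_Q$, where $h_Q=|\sqrt{P_0(Q)}-\sqrt{P_\psi(Q)}|$. Convexity of KL, data processing and $h^2\le\mathrm{KL}$ give $\sum_Qh_Q^2\le\mathcal K(\psi)$. By Lemma 9, (12) and the Cauchy–Schwarz inequality, these cubes contribute at most
$$
C_3\,\mathcal C(\psi)+CM^qe^{C_2M}\sqrt{\mathcal K(\psi)}\le C_3\,\mathcal C(\psi)+De^{D\sqrt{\ln N'}}\sqrt{\mathcal K(\psi)}.
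$$
Choose $\kappa_0$ so that $\kappa_0\sqrt L\ge2(C_3+1)t_0$ for all $n$ and $p$. The penalty then absorbs both multiples of $\mathcal C(\psi)$. The supremum in (16) is at most
$$
\frac{2t_0V}{n^{3/2}}+\sup_{t\ge0}\Big\{De^{D\sqrt{\ln N'}}\sqrt{L/n}\;t-\delta t^2\Big\}\le\frac{DL}{\delta n}e^{D\sqrt{\ln N'}}.\qquad∎
$$

### B.2 Proof of Lemma 8

We have
$$
\ln\frac{\phi_k(y)}{\phi_k(y_Q)}=-(y-y_Q)^\top\Sigma_k^{-1}(y_Q-\beta_{k0})-\tfrac12(y-y_Q)^\top\Sigma_k^{-1}(y-y_Q).
$$
The entries of $\Sigma_k^{-1}$ are bounded by $A$, and each coordinate of $y-y_Q$ has norm $2\ell_Q\le2$. This polynomial therefore has norm at most $C\ell_Qr_Q$, with $C$ independent of $H$. By (12), we can fix $H$ so that this is at most $\ln\frac32$.

Since $\|e^F-1\|_Q\le e^{\|F\|_Q}-1$, we get $\|\phi_k/\phi_k(y_Q)-1\|_Q\le\frac12$. Averaging with the weights $\tau_k(y_Q)$ gives $\|\bar s_\psi/\bar s_\psi(y_Q)-1\|_Q\le\frac12$. The geometric and logarithmic series now yield
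$$
\|\bar s_\psi(y_Q)/\bar s_\psi\|_Q\le2,\qquad\|\ln\bar s_\psi-\ln\bar s_\psi(y_Q)\|_Q\le\ln2,\qquad\|\tau_k\|_Q\le3\tau_k(y_Q).
$$
Truncating the series of $\ln\bar s_\psi$ at degree $j$ changes its values on $Q$ by at most $2^{-j}$. This proves part 1.

Next, $\|\gamma_k^\top x\|_Q+\sum_j\|[\beta_kx]_j\|_Q=2m_k$, and each coordinate of $y-\beta_{k0}$ has norm at most $Cr_Q$. With (2), this gives $\|\zeta_k\|_Q\le Cr_Qm_k$. Using (2) again,
$$
\|e^{\zeta_k}-1\|_Q\le m_ke^{Cr_Q},\qquad\|e^{\gamma_k^\top x}-1\|_Q\le Cm_k .
$$
Substituting into (10) proves part 2. ∎

### B.3 Proof of Lemma 9

Write $\tau_G=\sum_{k\in G}\tau_k$. Then $\Lambda_Q(\psi)=\int_0^\infty[\tau_{G_v}(y_Q)+\pi(G_v)]\,dv$. It is therefore enough to show, for each nonempty $G$ and $u=\pi(G)$, that
$$
\sum_QX_Q\le C_3\,\omega_b(u),\qquad X_Q:=e^{C_2r_Q}\sqrt{P_\psi(Q)}\,[\tau_G(y_Q)+u].
$$

By (10), (11) and Lemma 8(1), $P_\psi(Q)\le e^{Cr_Q}\bar s_\psi(y_Q)$. Let
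$$
E_Q=\frac{e^{Cr_Q-a\|y_Q\|_2^2/2}}{\bar s_\psi(y_Q)},
$$
with $C$ as in (11). Then $E_Q\ge1$ and $\tau_G(y_Q)\le uE_Q$. Hence, for every $\theta\in[\frac12,1]$,
$$
\tau_G(y_Q)+u\le2\min(1,uE_Q)\le2(uE_Q)^\theta .
$$
The resulting power of $\bar s_\psi(y_Q)$ in $X_Q$ is $\frac12-\theta\le0$. The lower bound in (11) thus gives
$$
X_Q\le u^\theta\exp\Big\{Cr_Q-\tfrac12\big[\tfrac A2-\theta(A-a)\big]\|y_Q\|_2^2\Big\}. \tag{17}
$$

If $\rho<2$, take $\theta=1$. The bracket in (17) equals $a-A/2>0$, so $\sum_QX_Q\le Cu$ by (12).

If $\rho\ge2$, let $M=C'(1+\sqrt{\ln(1/u)})$. For $r_Q>M$, take $\theta=\frac12$. The bracket equals $a/2$, so these cubes contribute at most $Ce^{-cM^2}$. This is at most $Cu$ when $C'$ is large enough.

For $r_Q\le M$, take $\theta=\alpha=A/(2A-2a)$. The bracket vanishes, so these cubes contribute at most $CM^{2q}e^{CM}u^\alpha$. Both contributions are at most $C\omega_b(u)$ for a large enough $b$. ∎

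### B.4 Proof of Lemma 10

Let $u_0\le\frac12$ be a small constant. It is fixed in Case 2 when $\rho\ge2$, and equals $\frac12$ otherwise.

*Case 1: $\rho<2$ or $u\ge u_0$.* Take $w_0=(1\wedge A_\beta)/2$. The total variation distance between $g_\theta$ and $g_{\theta'}$ is $u$ times that between the two shifted Gaussians. It is at least $cu|\theta-\theta'|$, so we may take $\iota_-=cu^2$.

If $u\ge u_0$, convexity gives $\mathrm{KL}\le ua(\theta-\theta')^2/2\le Cu^2(\theta-\theta')^2$. If $u<u_0$ and $\rho<2$, then
$$
\mathrm{KL}\le\chi^2\le2u^2(\theta-\theta')^2\int\frac{\sup_{t\in[\mu,\mu+w_0]}\varphi_a'(y-t)^2}{\varphi_A(y)}\,dy,
$$
and the integral is finite because $A<2a$. So we may take $\iota_+=Cu^2$. Then $w_0\iota_-/\sqrt{\iota_+}\ge cu\ge c'\omega_{b'}(u)$.

*Case 2: $\rho\ge2$ and $u<u_0$.* Put $\bar g(y)=u\varphi_a(y-\mu)$. Let $T$ be the positive solution of $\bar g(T)=\varphi_A(T)$, and call the common value $I$. Explicitly,
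$$
\tfrac12(A-a)T^2+a\mu T=\ln(1/u)+\tfrac12\ln\rho+\tfrac12a\mu^2 .
$$
Since $A/(A-a)=2\alpha$, we obtain, up to factors depending only on the model constants,
$$
T\asymp\sqrt{\ln(1/u)},\qquad I\asymp u^{2\alpha}e^{2\alpha a\mu T}. \tag{18}
$$
Choose $u_0$ so that $T\ge\max\{2/A_\beta,\,2\mu+2\}$, and set $w_0=1/T$. For $\theta\in[\mu,\mu+w_0]$,
$$
|\partial_\theta g_\theta(y)|\le C\langle y\rangle e^{C\langle y\rangle/T}\bar g(y),\qquad g_\theta(y)\ge\tfrac12e^{-C\langle y\rangle/T}\max\{\bar g(y),\varphi_A(y)\}.
$$
Consequently,
$$
\chi^2(g_\theta,g_{\theta'})\le C(\theta-\theta')^2\int\langle y\rangle^2e^{C\langle y\rangle/T}\min\{\bar g,\ \bar g^2/\varphi_A\}\,dy .
$$
The function $\bar g^2/\varphi_A$ is proportional to $e^{(A/2-a)y^2+2a\mu y}$. As $A\ge2a$, its maximum over $[-T,T]$ is attained at $T$ and equals $I$. For $|y|>T$, we have $\bar g(y)\le Ie^{-a(|y|-T)^2/2}$. We may therefore take $\iota_+=CT^3I$, which is bounded because $I=\varphi_A(T)$.

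For $y\in[T,T+1/T]$, we have $y-\theta\ge T/2$ and $u\varphi_a(y-\theta)\asymp I$. On this interval, $\partial_\theta g_\theta\ge cTI$ and $g_\theta\le CI$. Hence
$$
h^2(g_\theta,g_{\theta'})\ge\int_T^{T+1/T}\frac{(g_\theta-g_{\theta'})^2}{2(g_\theta+g_{\theta'})}\,dy\ge cTI(\theta-\theta')^2,
$$
and we may take $\iota_-=cTI$. By (18),
$$
\frac{w_0\iota_-}{\sqrt{\iota_+}}\ge cT^{-3/2}u^\alpha e^{\alpha a\mu T}\ge c'\omega_{b'}(u)
$$
for a small enough $b'>0$. ∎

## Appendix C. Further technical results

We use the standard inequalities $\mathrm{TV}^2\le h^2\le\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Section 2.4) and the following results.

**(C1) Sudakov–Fernique inequality** (Adler and Taylor, 2007, Theorem 2.2.3). Let $X,X'$ be Gaussian processes on a finite set. Suppose that $\mathbb EX_t=\mathbb EX_t'$ and $\operatorname{Var}(X_t-X_s)\le\operatorname{Var}(X_t'-X_s')$ for all $s,t$. Then $\mathbb E\sup_tX_t\le\mathbb E\sup_tX_t'$. The means need not vanish. The result extends to countable sets by monotone convergence.

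**(C2) Sparse packing** (Massart, 2007, Lemma 4.10). If $1\le d\le p/4$, there are $M$ subsets of $[p]$ of size $d$, with pairwise symmetric differences of size greater than $d/2$, such that $\ln M\ge0.233\,d\ln(p/d)$.

**(C3) Restricted isometry** (Baraniuk et al., 2008, Theorem 5.2). There is an absolute constant $c_*>0$ such that, for $3\le n\le p$, some $Z\in\{-1,1\}^{n\times p}$ satisfies $\frac12\|v\|_2^2\le\frac1n\|Zv\|_2^2\le\frac32\|v\|_2^2$ for all $v$ with at most $c_*n/\ln p$ nonzero entries.

**(C4) Fano's inequality** (Tsybakov, 2009, Section 2.7). If $M\ge2$ probability measures have pairwise KL divergences at most $\Delta$, then every test between them has maximal error probability at least $1-(\Delta+\ln2)/\ln M$.
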